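\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{\mathbb D}
\newcommand{\cD}{\overline{\mathbb D}}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bz}{{\bf z}}
\newcommand{\bw}{{\bf w}}

\begin{document}

\title{\bf Random Toeplitz Multipliers, the Corner Entry of the Inverse,
and a Smoothed Baker--Gammel--Wills Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The last column of the inverse of a Toeplitz matrix is a Pad\'e denominator, and
the spurious poles of the approximant make its corner entry small. We give a
smoothed analysis of these poles for an arbitrary nonrational function analytic in
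the closed unit disc. We apply to its Taylor coefficients the exponential of an
arbitrarily small complex Gaussian triangular Toeplitz matrix. Then the number of
poles of the $n$th diagonal approximant in a disc of radius $r<1$ has exponential
tails, with constants independent of $n$ and of the function. Almost surely the whole
diagonal sequence converges in the unit disc outside a set of Hausdorff dimension
zero. If we also apply an arbitrarily small random conformal displacement of the
singularities, then almost surely a diagonal subsequence converges to the perturbed
function locally uniformly in the unit disc. This is the conclusion of the
Baker--Gammel--Wills conjecture, which is false without a perturbation. Neither
perturbation creates new singularities. We also bound the corner entry of the
inverse of every nonsingular Toeplitz matrix after such randomization, relative to
the geometric mean of its column polynomial.
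\end{abstract}

\section{Introduction}\label{sintro}

Smoothed analysis asks whether a numerical pathology survives a small random
perturbation of the input. For structured matrices, with perturbations that keep
the structure, this is a long-standing challenge \cite{SST06}. Pan and Qian
\cite{PQ13} studied it for Gaussian Toeplitz matrices. Their estimates rest on a
``generic property of two corners'', which says that a corner entry of the inverse
is not much smaller than its column. They also observed that the Euclidean
algorithm computes this column but gives no formula for it.

The column is the coefficient vector of a Pad\'e denominator, and the corner entry
is its constant term. By Jensen's formula every zero of the denominator in the unit
disc makes the corner entry relatively smaller. If the approximated function is
analytic in the disc, these zeros are its {\em spurious poles}, the main obstacle
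to the convergence of Pad\'e approximants.

Baker, Gammel and Wills \cite{BGW61} conjectured that some subsequence of the
diagonal approximants always converges locally uniformly. Lubinsky \cite{L03}
disproved this for meromorphic functions, and Buslaev \cite{B02} for analytic ones.
For a function analytic in the disc, the whole sequence need not converge even in
measure \cite{R80}, \cite{L83}. The classical positive results restrict the
singularities. Convergence in capacity holds, in a suitable domain, if they form a
set of capacity zero \cite{N70}, \cite{P73}, \cite{S97}. The conjecture holds for
hyperelliptic functions with branch points in general position \cite{S96},
\cite{S00}, and the number of spurious poles is bounded for functions with finitely
many algebro-logarithmic branch points in generic position \cite{AY15}. Work on
random inputs, such as \cite{BP09} and \cite{DV24}, concerns the clustering of zeros
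and poles for series with independent coefficients, which have a natural boundary.

We allow an arbitrary nonrational function analytic in the closed unit disc, and we
perturb only the strengths and the positions of its singularities. To perturb the
strengths, we apply to the Taylor coefficients the exponential of a complex Gaussian
upper triangular Toeplitz matrix whose entries have standard deviation $\sigma$.
For every $\sigma>0$ we prove the following.

\begin{itemize}
\item The number of poles of the $n$th diagonal approximant in $|z|<r<1$ has
exponential tails. The constants depend only on $r$ and $\sigma$
(Theorem \ref{thcount}). As $\sigma\to\infty$, this number becomes stochastically
dominated by the number of zeros of a standard complex Gaussian power series in the
same disc, uniformly in $n$ and in the input (Theorem \ref{thdom}).

\item The corner property holds for every randomized nonsingular Toeplitz matrix if
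the column is measured by a geometric mean (Corollary \ref{cocorner}). The
coefficients computed by the Euclidean algorithm have tail bounds independent of $n$
and of the input (Theorem \ref{theuclid}).

\item Almost surely the whole diagonal sequence converges to the perturbed function
in the unit disc, at least at the rate $|z|^{2n}$, outside a set of Hausdorff
dimension zero (Theorem \ref{thconv}).
\end{itemize}

Our main result is Theorem \ref{thbgw}. If we also displace the singularities by an
arbitrarily small random conformal map, then {\em almost surely the conclusion of
the Baker--Gammel--Wills conjecture holds for the perturbed function in the unit
disc}. Moreover the indices with no pole in $|z|\le r$ have upper density at least
$\prod_{k\ge1}(1-r^{2k})$. So the general position phenomenon of \cite{S96} and
\cite{S00} does not require finitely many singularities, or even a small singular
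set. Our perturbations are complex, also for real inputs, and we do not estimate the
Euclidean norm of the column or of the inverse.

In \cite{S96} and \cite{S00} the spurious poles are governed by a point that moves
on the Jacobian of a Riemann surface. That picture guided us, although a general
input has no such surface. We use instead the flows that multiply a moment
functional by an exponential, which are the Toda flows in the form of Moser
\cite{M75}. A suitable multiplier moves chosen poles and fixes all others. The
Jacobian determinant of this move bounds the number of poles. A displacement of size
$1/n$ acts on the $n$th approximant as a multiplier of size one, much as in
Johansson's proof of the strong Szeg\H o theorem \cite{J88}. This turns a positive
probability into probability one.

The next two sections contain definitions and the random model. We move the poles in
Section \ref{smove} and count them in Section \ref{scount}. Section \ref{scorner}
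treats the corner entry and the Euclidean algorithm. Sections \ref{sconv} and
\ref{sbgw} contain the two convergence theorems. The Appendix shows that degenerate
cases have probability zero.

\section{Toeplitz inverses and Pad\'e approximants}\label{sdef}

Write $\D_r=\{z:|z|<r\}$ and $\D=\D_1$. Integrals over subsets of $\C$ or $\C^k$
are taken with respect to Lebesgue measure. An {\em input} is a function
$$f(z)=c+\sum_{j\ge0}a_jz^{j+1}$$
analytic in a neighborhood of $\cD$. Its {\em rank} is the rank of the infinite
Hankel matrix $(a_{i+j})$, which is finite exactly when $f$ is rational. The input
defines a continuous linear functional $L$ on the functions analytic in $\D$, by
$L(x^j)=a_j$. Thus $f(z)=c+zL(1/(1-zx))$.

Let $D_n=\det(a_{i+j})_{i,j=0}^{n-1}$ and $D_0=1$. If $D_n\ne0$, there is a unique
monic polynomial $\pi_n$ of degree $n$ with $L(\pi_nx^i)=0$ for $i<n$. Put
$q_n(z)=z^n\pi_n(1/z)$ and $h_n=L(\pi_n^2)=D_{n+1}/D_n$. If $h_n\ne0$, also put
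\begin{equation}\label{eqW}
R_n(z)=\frac1{h_n}L\Big(\frac{\pi_nx^n}{1-zx}\Big),\qquad
W_n(z)=\frac1{h_n}L\Big(\frac{\pi_n^2}{1-zx}\Big)=q_n(z)R_n(z).
\end{equation}
The last equation holds because $(\pi_n(x)-x^nq_n(z))/(1-zx)$ is a polynomial in
$x$ of degree less than $n$. The functions $q_n$, $R_n$ and $W_n$ equal 1 at the
origin.

The diagonal Pad\'e approximant is $[n/n](z)=c+\omega_n(1/z)/\pi_n(1/z)$, where
$\omega_n(y)=L((\pi_n(y)-\pi_n(x))/(y-x))$. Orthogonality gives
\begin{equation}\label{eqerr}
f(z)-[n/n](z)=h_nz^{2n+1}W_n(z)/q_n(z)^2 .
\end{equation}
The Toeplitz matrix $T=(a_{n+i-j})_{i,j=0}^n$ maps the coefficient vector of $q_n$
to $(0,\dots,0,h_n)^T$. So {\em the coefficients of $q_n$ form the last column of
$T^{-1}$ divided by its upper corner entry}.

\begin{lemma}\label{lecop}
If $D_nD_{n+1}\ne0$, then $q_n$ and $R_n$ have no common zero in $\D$. Hence the
zeros of $q_n$ in $\D$ are exactly the poles of $[n/n]$ in $\D$.
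\end{lemma}

\begin{proof}
Let $z$ be a common zero and put $p=\pi_n/(1-zx)$, a polynomial of degree $n-1$.
Then $L(px^n)=0$ and $L(px^i)=zL(px^{i+1})$ for $i<n$. So $L(px^i)=0$ for all
$i\le n$, contrary to $D_n\ne0$. Now use (\ref{eqerr}).
\end{proof}

We call these zeros simply {\em poles}, denote them by $z_j$, and write
$N(r)=N_n(r)$ for the number of poles in $\D_r$.

Let $D_n[v]$ be the determinant $D_n$ for the functional $g\mapsto L(vg)$. We recall
three algebraic identities, valid whenever the polynomials in them are defined:
\begin{equation}\label{eqheine}
D_n[1-zx]=D_nq_n(z),\qquad
D_{n+1}\Big[\frac1{1-zx}\Big]=D_n\,L\Big(\frac{\pi_nx^n}{1-zx}\Big),
\end{equation}
\begin{equation}\label{eqchr}
D_n[(1-zx)(1-wx)]=D_n\,\frac{wq_n(w)q_{n+1}(z)-zq_n(z)q_{n+1}(w)}{w-z}.
\end{equation}
The first and the third are the formulas of Heine and Christoffel
\cite[Chapter II]{Sz75}. For the second, subtract from each row but the last $z$
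times the next row, and expand along the last row. If $D_{n-1}D_nD_{n+1}\ne0$, then
\begin{equation}\label{eqrec}
q_{n+1}=(1-\alpha_nz)q_n-\beta_nz^2q_{n-1},\qquad\beta_n=h_n/h_{n-1}\ne0 .
\end{equation}
Here $\alpha_n$ and $\beta_n$ are the coefficients of the continued fraction that
the Euclidean algorithm computes.

\section{Gaussian random multipliers}\label{smodel}

Fix $\sigma>0$ and a bounded sequence $\sigma_k\ge\sigma$. Let
$t(\zeta)=\sum_{k\ge0}t_k\zeta^k$, where the $t_k/\sigma_k$ are independent and have
the density $\pi^{-1}e^{-|y|^2}$ on $\C$. Almost surely $t$ is analytic in $\D$. The
main case is $\sigma_k=\sigma$ for all $k$. Call a map $\phi$ {\em admissible} if it
is analytic in a neighborhood of $\cD$ and maps $\D$ one-to-one into $\D$.

\begin{definition}\label{defpert}
Let the input $f$ have the functional $L_0$, and let $\phi$ be admissible. The
{\em perturbed} functional and function are
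$$L^t(g)=L_0\big(e^t\cdot g\circ\phi\big),\qquad
\widetilde f(z)=c+zL^t\Big(\frac1{1-zx}\Big).$$
\end{definition}

The function $\widetilde f$ is again an input. From now on all objects of Section
\ref{sdef} refer to $\widetilde f$ and $L=L^t$. We write $D_n(t)$, $W_n(z;t)$ and so
on when $t$ varies. Until Section \ref{sbgw} the map $\phi$ is fixed.

If $\phi(\zeta)=\zeta$, then the vector $(a_j)$ is just multiplied by the exponential
of the upper triangular Toeplitz matrix with the first row $(t_0,t_1,\dots)$. In
general
$$\widetilde f(1/x)=c+\frac1{2\pi i}\oint
\frac{e^{t(\zeta)}f(1/\zeta)}{x-\phi(\zeta)}\,d\zeta ,$$
over a contour in $\D$ around the singularities of $f(1/\zeta)$. So if $f(1/x)$ is
analytic outside a compact set $\Sigma\subset\D$ with connected complement, then
$\widetilde f(1/x)$ is analytic outside $\phi(\Sigma)$. Also $\widetilde f\to f$
uniformly on $\cD$ as $t\to0$ and $\phi(\zeta)\to\zeta$ locally uniformly in $\D$.

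For $\nu=\sum\nu_k\zeta^k$ analytic in a neighborhood of $\cD$, put
$$\langle\nu,t\rangle=\sum_k\nu_k\bar t_k/\sigma_k^2,\qquad
\|\nu\|^2=\langle\nu,\nu\rangle,\qquad
e_\nu(t)=\exp(-2\,{\rm Re}\,\langle\nu,t\rangle-\|\nu\|^2).$$
The Cameron--Martin formula and a direct computation give
\begin{equation}\label{eqcm}
\E\,\Phi(t)=\E[\Phi(t+\nu)e_\nu(t)],\qquad
e_{\nu+\nu'}(t)=e_\nu(t)e_{\nu'}(t+\nu)
\end{equation}
for every measurable $\Phi\ge0$. We use the shifts
$$[z]=\log(1-z\phi),\qquad[\bz]=[z_1]+\dots+[z_k],\qquad z\in\D,\quad\bz\in\D^k .$$
Thus $L^{t+[z]}(g)=L^t((1-zx)g)$. Littlewood's subordination theorem gives
\begin{equation}\label{eqeta}
\eta(\rho):=\sup_{|z|\le\rho}\|[z]\|\le
\frac{\pi}{\sigma\sqrt6}\Big(\frac{1+|\phi(0)|}{1-|\phi(0)|}\Big)^{1/2}
\qquad(\rho<1).
\end{equation}
Put $\Gamma_\rho=4\sup_{|z|\le\rho}|\langle[z],t\rangle|$. Then
\begin{equation}\label{eqgam}
e_{[\bw]-[\bz]}(t)\le e^{k\Gamma_\rho}\quad(\bz,\bw\in\D_\rho^k),\qquad
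\E e^{b\Gamma_\rho}\le\E\exp\big(bC_\rho\,\eta(\tfrac{1+\rho}2)\,|g|\big)
\end{equation}
for $b>0$ and a standard complex Gaussian variable $g$. For the second bound,
estimate the analytic function $\langle[z],t\rangle$ by the mean of its modulus over
the circle of radius $(1+\rho)/2$, and use convexity of the exponential.

In Sections \ref{smove}--\ref{scorner} the positive constants $C$ and $c_0$ depend
only on $\sigma$, on the radii involved, and on an upper bound less than 1 for
$|\phi(0)|$. They never depend on $n$ or $f$.

Call $t$ {\em regular} if $D_1\cdots D_{n+1}\ne0$ and all zeros of $q_n$ are simple.
The next lemma is proved in the Appendix.

\begin{lemma}\label{lereg}
If the input has rank greater than $n$, then $t$ is regular almost surely.
\end{lemma}

\section{Moving the poles}\label{smove}

In this section and the next two, $n\ge1$ and the input has rank greater than $n$.

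\subsection{The derivative of a pole}

For a simple pole $z_j$ define
$$\ell_j(y)=\frac{W_n(y)}{W_n'(z_j)(y-z_j)},\qquad
\lambda_j(v)=\frac1{h_nW_n'(z_j)}L\Big(\frac{v\pi_n^2}{1-z_jx}\Big).$$
Here $W_n'(z_j)\ne0$ by Lemma \ref{lecop}. The function $\ell_j$ is analytic in
$\D$, equals 1 at $z_j$, and vanishes at all other poles.

\begin{lemma}\label{levar}
Let $D_nD_{n+1}\ne0$. A first order variation $\delta L$ of the functional moves a
simple pole by
\begin{equation}\label{eqvar}
\delta z_j=\frac1{h_nW_n'(z_j)}\,\delta L\Big(\frac{\pi_n^2}{1-z_jx}\Big).
\end{equation}
In particular, $\delta t=v\circ\phi$ gives $\delta z_j=\lambda_j(v)$. Furthermore
\begin{equation}\label{eqlam}
\lambda_j\Big(\frac x{1-yx}\Big)=\ell_j(y),\qquad
|\lambda_j(v)|\le\max_{|x|\le b}|v(x)|\,\max_{|y|\le1/b}|\ell_j(y)|
\end{equation}
for $y\in\D$, $b>1$, and $v$ analytic on $\cD_b$.
\end{lemma}

\begin{proof}
Put $x_j=1/z_j$ and $p=\pi_n/(1-z_jx)$. By orthogonality, $L(gp)=g(x_j)L(p)$ for
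every polynomial $g$ of degree at most $n$. Differentiate the equation
$L(\pi_np)=0$, keeping $p$ fixed. Since
$(\delta\pi_n)(x_j)=x_j^2\pi_n'(x_j)\delta z_j$, we get
$$\delta L(\pi_np)=-x_j^2\pi_n'(x_j)L(p)\,\delta z_j .$$
Also $h_nW_n'(z_j)=L(xp^2)=-x_j^2\pi_n'(x_j)L(p)$. This proves (\ref{eqvar}).

Partial fractions and the equation $W_n(z_j)=0$ give the identity in (\ref{eqlam}).
So $\lambda_j(x^{k+1})$ is the $k$th Taylor coefficient of $\ell_j$, whereas
$\lambda_j(1)=0$. Hence
$\lambda_j(v)=\frac1{2\pi i}\oint_{|y|=1/b}v(1/y)\ell_j(y)\,dy$, which gives the
bound.
\end{proof}

\subsection{Exchanging poles with the zeros of the multiplier}

Let $\Xi_k(t)$ be the set of ordered $k$-tuples of distinct poles. To a tuple
$\bz\in\Xi_k(t)$ attach the functions
$$q^0(y)=\frac{q_n(y)}{\prod_i(1-y/z_i)},\qquad
H(y)=\frac{W_n(y)}{\prod_i(1-y/z_i)},$$
$$\Psi(y_1,\dots,y_k)=\prod_{i<l}(y_i-y_l)\prod_iH(y_i).$$
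For regular $t$ we have $\Psi(\bz)\ne0$. In each sum below, $q^0$, $H$ and $\Psi$
are attached to the tuple over which we sum.

\begin{theorem}\label{thexch}
For every measurable function $\Phi=\Phi(\bz,\bw,q^0,H)\ge0$,
$$\E\sum_{\bz\in\Xi_k(t)}\int_{\D^k}\Phi\,
\Big|\frac{\Psi(\bw)}{\Psi(\bz)}\Big|^2d\bw\ \le\
\E\sum_{\bw\in\Xi_k(t)}\int_{\D^k}\Phi\;e_{[\bw]-[\bz]}(t)\,d\bz .$$
\end{theorem}

\begin{proof}
For each $\bw$ apply (\ref{eqcm}) with $\nu=[\bw]$. The left side becomes
\begin{equation}\label{eqleft}
\E\int_{\D^k}\ \sum_{\bz\in\Xi_k(t+[\bw])}\Phi\;e_{[\bw]}(t)
\Big|\frac{\Psi(\bw)}{\Psi(\bz)}\Big|^2d\bw .
\end{equation}
By Lemma \ref{lereg}, (\ref{eqcm}) and Fubini's theorem, we may fix $t$ such that
$t+[\bw]$ is regular for almost all $\bw$.

Consider the pairs $(\bz,\bw)$ such that $D_nD_{n+1}\ne0$ at $t+[\bw]$, the tuple
$\bz$ consists of distinct simple poles for $t+[\bw]$, and $\Psi(\bw)\ne0$. Locally
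$\bz$ is an analytic function of $\bw$. By Lemma \ref{levar},
$$\frac{\partial z_i}{\partial w_l}=-\ell_i(w_l)
=-\frac{H(w_l)}{H(z_i)}\prod_{m\ne i}\frac{w_l-z_m}{z_i-z_m}.$$
The products are Lagrange basis polynomials, so their determinant is a ratio of two
Vandermonde determinants. Hence
$|\det(\partial z_i/\partial w_l)|=|\Psi(\bw)/\Psi(\bz)|\ne0$. Thus the pairs form a
manifold on which both $\bz$ and $\bw$ are local coordinates, and
$|\Psi(\bw)/\Psi(\bz)|^2d\bw=d\bz$ there. We may discard the null set of pairs for
which $t+[\bz]$ is not regular or some $w_i$ is zero.

We claim that every remaining pair satisfies $\bw\in\Xi_k(t+[\bz])$, with the same
$q^0$ and $H$. Write $L^*=L^{t+[\bz]+[\bw]}$ and $p(x)=x^{n-k}q^0(1/x)$. The
orthogonal polynomial for $t+[\bw]$ is a multiple of $p(x)\prod_i(1-z_ix)$. Its
orthogonality says that
$$L^*(px^i)=0\qquad(i<n),$$
and its function $R_n(y)$ is a multiple of $L^*(px^n/(1-yx))$. These expressions are
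symmetric in $\bz$ and $\bw$. So the orthogonal polynomial for $t+[\bz]$ is a
multiple of $p(x)\prod_i(1-w_ix)$ and has the same $R_n$. This proves the claim.

Changing variables, we bound (\ref{eqleft}) by
$$\E\int_{\D^k}\ \sum_{\bw\in\Xi_k(t+[\bz])}\Phi\;e_{[\bw]}(t)\,d\bz .$$
Finally write $e_{[\bw]}(t)=e_{[\bz]}(t)\,e_{[\bw]-[\bz]}(t+[\bz])$ and apply
(\ref{eqcm}) with $\nu=[\bz]$.
\end{proof}

\section{Bounds on the number of poles for every input}\label{scount}

\subsection{Multipliers of arbitrarily small variance}

\begin{theorem}\label{thcount}
Let the input have rank greater than $n$, and let $r<1$. With constants independent
of $n$ and of the input,

(a) $\E e^{c_0N(r)}\le C$,

(b) the expected number of poles in a Borel set $A\subset\D_r$ is at most
$C\,{\rm area}(A)$,

(c) $\E\sum_{|z_j|<r}\max_{|y|\le r}|\ell_j(y)|^2\le C$.
\end{theorem}

\begin{proof}
Fix $\rho_0=(1+r)/2$, let $r\le s<\rho\le\rho_0$, and put $d=\rho-s$. Write
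$\|X\|_2=(\E X^2)^{1/2}$. Apply Theorem \ref{thexch} with $k=1$ and with $\Phi$ the
indicator of the set $\{z\in A,\ w\in\D_\rho\}$, where $A\subset\D_s$. By
(\ref{eqgam}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eqone}
\E\sum_{z_j\in A}\int_{\D_\rho}|\ell_j|^2\le C\,{\rm area}(A)\,\|N(\rho)\|_2 .
\end{equation}

Let $|z_j|<s$. The function $\ell_j$ equals 1 at $z_j$ and has at least $N(s)-1$
zeros in $\D_s$. Divide it by the Blaschke factors of these zeros for the disc of
radius $s'=s+d/2$. At $z_j$ each factor has modulus at most
$2ss'/(s^2+s'^2)\le e^{-d^2/8}$. So $|\ell_j|\ge e^{d^2(N(s)-1)/8}$ somewhere on the
circle of radius $s'$. The mean value inequality gives
\begin{equation}\label{eqlow}
\int_{\D_\rho}|\ell_j|^2\ge\frac{\pi d^2}4\,e^{d^2(N(s)-1)/4}.
\end{equation}
With $A=\D_s$ we obtain
\begin{equation}\label{eqexp}
\E e^{d^2N(s)/4}\le1+Cd^{-2}\|N(\rho)\|_2 .
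\end{equation}

Markov's inequality implies that $\|X\|_2\le2+\log\E e^X$ for $X\ge0$. Also
$\log(1+uv)\le\log(1+u/b)+bv$ for $u,v\ge0$ and $b>0$. Take $b=d^2/64$. Then
(\ref{eqexp}) yields
$$\|N(s)\|_2\le\tfrac1{16}\|N(\rho)\|_2+Cd^{-3}.$$
Iterate this along the radii $s_i=\rho_0-2^{-i}(\rho_0-r)$. Since $N(s_i)\le n$, the
term $16^{-i}\|N(s_i)\|_2$ tends to zero. So $\|N(r)\|_2\le C\sum_i16^{-i}8^i\le C$.
This holds for every $r<1$. Now (a) follows from (\ref{eqexp}), (b) from
(\ref{eqone}) and (\ref{eqlow}), and (c) from (\ref{eqone}) and the mean value
inequality.
\end{proof}

\subsection{Comparison with the zeros of a Gaussian power series}

Let $X_r$ be a sum of independent Bernoulli variables with means $r^{2k}$, $k\ge1$.
By the theorem of Peres and Vir\'ag \cite{PV05}, this is the law of the number of
zeros in $\D_r$ of a power series with independent standard complex Gaussian
coefficients.

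\begin{theorem}\label{thdom}
For $r<1$ and $\delta>0$ there are $\rho'<1$ and $\eta_0>0$, independent of $n$ and
of the input, with the following property. If the input has rank greater than $n$
and $\eta(\rho')\le\eta_0$, then
$$\PP\{N(r)\ge m\}\le\PP\{X_r\ge m\}+\delta\qquad\hbox{for all }m\ge1.$$
In particular this bound holds if $\inf_k\sigma_k$ is large enough.
\end{theorem}

\begin{proof}
Let $r<\rho<1$ and $k\ge1$. Let $p_H$ be the probability density on $\D_\rho^k$
proportional to $|\Psi|^2$. Let $B$ be the set of tuples in $\D_\rho^k$ with at least
$m$ entries in $\D_r$. Apply Theorem \ref{thexch} with
$$\Phi=p_H(\bz)\cdot{\bf 1}\{\bz\in B,\ \bw\in\D_\rho^k,\
q^0\hbox{ has no zero in }\D_\rho\}.$$
On each side the sum has $k!$ equal terms if $N(\rho)=k$ and vanishes otherwise. By
(\ref{eqgam}),
\begin{equation}\label{eqdlr}
\PP\{N(\rho)=k,\ N(r)\ge m\}\le
\E\Big[{\bf 1}\{N(\rho)=k\}\,e^{k\Gamma_\rho}\int_Bp_H\Big].
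\end{equation}

We have $\Psi({\bf y})=\pm\det(H(y_i)y_i^{l-1})$. So $p_H$ is the determinantal point
process whose kernel is the orthogonal projection $K$ of $L^2(\D_\rho)$ onto the span
of $H,yH,\dots,y^{k-1}H$. Its number of points in $\D_r$ is distributed as a sum of
independent Bernoulli variables whose means are the eigenvalues of
${\bf 1}_{\D_r}K{\bf 1}_{\D_r}$ \cite{HKPV06}. The range of $K$ consists of analytic
functions, so $K$ is at most the Bergman projection of $\D_\rho$. For that projection
the eigenvalues are $(r/\rho)^{2i}$, $i\ge1$. By the minimax principle,
$\int_Bp_H\le\PP\{X_{r/\rho}\ge m\}$ whatever $H$ is.

Sum (\ref{eqdlr}) over $k\le M$ to get
$$\PP\{N(r)\ge m\}\le\PP\{X_{r/\rho}\ge m\}+\PP\{N(\rho)>M\}
+\E(e^{M\Gamma_\rho}-1).$$
Choose $\rho$ so that $X_{r/\rho}$ and $X_r$ are within $\delta/3$ in total
variation. Then choose $M$ by Theorem \ref{thcount}, and $\eta_0$ by (\ref{eqgam})
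with $\rho'=(1+\rho)/2$, so that each of the last two terms is at most $\delta/3$.
For the final assertion make these choices with the lower bound $\sigma=1$, and note
that $\eta(\rho')\le C/\inf_k\sigma_k$.
\end{proof}

\section{The corner entry of the inverse and the Euclidean algorithm}\label{scorner}

\subsection{Bounding the corner entry}

\begin{theorem}\label{thW}
If the input has rank greater than $n$, then $\E\int_\D|W_n|\le Cn$.
\end{theorem}

\begin{proof}
By orthogonality, the variation $\delta t=v\circ\phi$ gives
$\delta h_n=L(v\pi_n^2)$. Take $v=-x/(1-zx)$. By (\ref{eqheine}),
$h_n(t+[z])=h_n(t)q_{n+1}(z;t)/q_n(z;t)$. Therefore
$$W_n(z;t+[z])=1-z\Big(\frac{q_{n+1}'}{q_{n+1}}-\frac{q_n'}{q_n}\Big)(z;t).$$
The bracket is a sum of at most $2n+1$ simple fractions, so the right side has norm
at most $Cn$ in $L^{3/2}(\D)$. By (\ref{eqcm}),
$\E|W_n(z;t)|=\E[|W_n(z;t+[z])|\,e_{[z]}(t)]$. Integrate over $z$ and apply H\"older's
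inequality, using $\E e_{[z]}^3=e^{6\|[z]\|^2}\le C$.
\end{proof}

Let $M_r(p)$ be the geometric mean of $|p|$ over the circle $|z|=r$.

\begin{corollary}\label{cocorner}
Let $T=(a_{n+i-j})_{i,j=0}^n$ be any nonsingular Toeplitz matrix. Multiply the vector
$(a_0,\dots,a_{2n})^T$ by the exponential of the upper triangular Toeplitz matrix
with the first row $(t_0,\dots,t_{2n})$. The resulting Toeplitz matrix is nonsingular
almost surely. Let $(p_0,\dots,p_n)^T$ be the last column of its inverse, and put
$p(z)=\sum p_jz^j$. Then
$$\E\log\frac{M_r(p)}{|p_0|}\le C(r,\sigma)\quad(r<1),\qquad
\E\,\frac{M_1(p)}{|p_0|}\le C(\sigma)\,n^2 .$$
\end{corollary}

\begin{proof}
Put $a_j=0$ for $j>2n$ and take $\phi(\zeta)=\zeta$. Some $a_j$ with $j\ge n$ is
nonzero, so the rank exceeds $n$. We have $p/p_0=q_n$. The first bound follows from
Jensen's formula and Theorem \ref{thcount}(b). For $r=1-1/(2n)$, Jensen's formula and
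subharmonicity give
$$M_1(q_n)\le r^{-n}M_r(q_n)\le2M_r(W_n)\le Cn\int_\D|W_n| .$$
Now apply Theorem \ref{thW}.
\end{proof}

\subsection{Bounding the coefficients of the continued fraction}

A huge value of $\alpha_n$ or $\beta_n$ in (\ref{eqrec}) is a near-breakdown of the
Euclidean algorithm. Links between the size of these coefficients and the location
of the poles are known from the theory of complex Jacobi matrices \cite{B01}. We
prove the form that we need.

\begin{theorem}\label{theuclid}
If the input has rank greater than $n+1$, then
$\PP\{|\alpha_n|+|\beta_n|^{1/2}>y\}\le C/y^2$ for all $y>0$, with $C$ independent of
$n$ and of the input.
\end{theorem}

\begin{proof}
By Theorem \ref{thcount}(b) it suffices to find an absolute constant $C_0$ such that
$|\alpha_n|+|\beta_n|^{1/2}\le C_0/\delta$ whenever $q_{n-1}q_nq_{n+1}$ has no zero
in $\D_\delta$. Suppose that there is none. Divide (\ref{eqrec}) by $q_n$ and rescale
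$z$. We get a sequence of identities
$$F+\beta z^2G=1-\alpha z,\qquad|\alpha|+|\beta|^{1/2}=1,\qquad\beta\ne0,$$
on discs that exhaust $\C$. Here $F$ and $G$ are analytic, have no zeros, and equal 1
at the origin. We may assume that $(\alpha,\beta)\to(\alpha_*,\beta_*)$.

The function $F/(1-\alpha z)$ omits $0$, $1$ and $\infty$, except at $z=0$ and
$z=1/\alpha$. By Montel's theorem a subsequence converges away from $0$ and
$1/\alpha_*$. The limit is not $\infty$, by the maximum principle for $1/F$ near 0.
So $F$ converges to an entire function $F_*$ with no zeros, and $\beta G$ converges
to the entire function $J=(1-\alpha_*z-F_*)/z^2$.

By Hurwitz's theorem, $J$ vanishes identically or nowhere. In the first case
$\beta_*=0$ and $F_*=1-\alpha_*z$, so also $\alpha_*=0$, which is impossible. In the
second case $F_*/(1-\alpha_*z)$ omits three values near infinity, so it is rational
by Picard's theorem. Then $F_*=1$ and $J=-\alpha_*/z$, which is not an entire
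function without zeros.
\end{proof}

\section{Convergence of the whole diagonal sequence}\label{sconv}

Absence of poles along a subsequence does not by itself imply convergence in the
whole disc \cite{R80}. Gonchar \cite{G82} proved convergence when there are no poles
for all large $n$. We use our bound on $W_n$ instead. The convexity argument below is
related to his, and to the symmetry property of the extremal sets in \cite{S97}.

\begin{theorem}\label{thconv}
Let the input be nonrational and let $\phi$ be admissible. Almost surely, for all
$r<\rho<1$ we have $N_n(\rho)=O(\log n)$ and
\begin{equation}\label{eqrate}
|\widetilde f(z)-[n/n](z)|\le|z|^{2n+1}e^{o(n)}\prod_{|z_j|<\rho}|z-z_j|^{-2}
\end{equation}
uniformly for $|z|\le r$. Consequently
$\limsup_n|\widetilde f(z)-[n/n](z)|^{1/n}\le|z|^2$ for all $z\in\D$ outside a set of
Hausdorff dimension zero.
\end{theorem}

\begin{proof}
By Lemma \ref{lereg}, Theorem \ref{thW} and the Borel--Cantelli lemma, almost surely
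all $D_n$ are nonzero and $\int_\D|W_n|\le n^3$ for large $n$. The rest of the proof
is deterministic. Since $W_n(0)=1$, Jensen's formula gives, for every $\rho<1$,
\begin{equation}\label{eqfew}
N_n(\rho)+\sum_{|z_j|<\rho}\log\frac1{|z_j|}=O(\log n).
\end{equation}
Also $\frac1n\log|W_n|\to0$ in $L^1_{\rm loc}(\D)$, because its circular means are
nonnegative and its positive part tends to zero locally uniformly.

It suffices to prove (\ref{eqrate}) along a further subsequence of any given
subsequence. By (\ref{eqfew}) we may assume that the normalized zero counting
measures of $\pi_n$ converge to a probability measure $\mu$ on $\cD$. Moreover the
functions $\frac1n\log|\pi_n|$ are locally uniformly bounded above, and they converge
in $L^1_{\rm loc}(\C)$ to $U(x)=\int\log|x-y|\,d\mu(y)$. Since $h_n=L(\pi_n^2)$, we
may assume that $\frac1n\log|h_n|\to2\kappa$, where $-\infty\le\kappa<\infty$. We
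claim that
\begin{equation}\label{eqclaim}
\kappa\le U(x)-\log|x|\qquad(|x|>1).
\end{equation}

Assume that $\kappa$ is finite and put $\gamma=U-\kappa$. This function is harmonic
for $|x|>1$ and tends to $+\infty$ at infinity. By (\ref{eqerr}) the numerator
polynomial satisfies
$$\omega_n(x)=\pi_n(x)\big(\widetilde f(1/x)-c\big)
-\frac{h_nW_n(1/x)}{x\,\pi_n(x)}\qquad(|x|>1).$$
The normalized logarithms of the moduli of the two terms converge locally in measure
to $\kappa+\gamma$ and $\kappa-\gamma$, which differ almost everywhere. So
$\frac1n\log|\omega_n|\to\kappa+|\gamma|$ locally in measure for $|x|>1$. By the
definition of $\omega_n$, these subharmonic functions are locally uniformly bounded
above on $\C$. Hence a subsequence converges in $L^1_{\rm loc}(\C)$ to a subharmonic
function $V$, and $V=\kappa+|\gamma|$ for $|x|>1$.

Suppose that $\gamma$ has a zero in $|x|>1$, and let $x_0$ be one of largest modulus.
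Then $V=U$ for $|x|>|x_0|$. So $V$ is the logarithmic potential
$\int\log|x-y|\,d\mu'(y)$ of a probability measure $\mu'$ on the disc $|y|\le|x_0|$.
For such $y$ and for $\delta>0$,
$$|x_0e^\delta-y|^2-e^{2\delta}|x_0e^{-\delta}-y|^2
=(|x_0|^2-|y|^2)(e^{2\delta}-1)\ge0 .$$
Therefore $V(x_0e^\delta)-V(x_0e^{-\delta})\ge\delta$. But for small $\delta$ this
difference is at most $|\gamma(x_0e^\delta)+\gamma(x_0e^{-\delta})|=O(\delta^2)$.
This contradiction shows that $\gamma>0$. Now (\ref{eqclaim}) follows from the
minimum principle for $\gamma-\log|x|$, which is harmonic also at infinity.

Put $q_n^*(z)=q_n(z)/\prod_{|z_j|<\rho}(1-z/z_j)$. Uniformly for $|z|\le r$ we have
$$\tfrac1n\log|q_n^*(z)|\to\int\log|1-zy|\,d\mu(y)\ge\kappa .$$
Together with (\ref{eqerr}) and the bound on $W_n$, this gives (\ref{eqrate}).

Finally consider the points that lie within $e^{-\sqrt n}$ of a pole of $[n/n]$ in
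$\D_\rho$ for infinitely many $n$. They form a set of Hausdorff dimension zero, since
$\sum_nN_n(\rho)e^{-s\sqrt n}<\infty$ for all $s>0$. At every other point the product
in (\ref{eqrate}) is at most $e^{O(\sqrt n\log n)}$. Let $r$ and $\rho$ tend to 1
along sequences.
\end{proof}

\begin{remark}\label{reconvex} (Extension to convex domains.)
Let a nonrational function $F(x)=\sum a_jx^{-j-1}$ be analytic outside a compact
subset of a bounded convex domain $\Omega$ with analytic boundary. Let $\phi$ map
$\D$ conformally onto $\Omega$, and multiply the functional of $F$ by
$e^{t\circ\phi^{-1}}$. Pad\'e approximation at infinity commutes with affine changes
of $x$. So Theorem \ref{thconv} applies outside every disc that contains $\Omega$, and
countably many such exteriors cover $\C\setminus\overline\Omega$. Almost surely the
approximants of the perturbed function therefore converge geometrically outside
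$\overline\Omega$, except on a set of dimension zero.
\end{remark}

\section{The smoothed Baker--Gammel--Wills theorem}\label{sbgw}

\subsection{Random displacement of the singularities}

Fix $0<\epsilon<1/4$. Let $\xi_0,\xi_1,\dots$ be uniformly distributed in $\D$,
independent of each other and of $t$. Put
\begin{equation}\label{eqphi}
\phi(\zeta)=(1-\epsilon)\zeta+\epsilon\sum_{k\ge0}4^{-k-1}\xi_k\zeta^k .
\end{equation}
On $\cD_3$ the sum and its derivative have modulus at most 1. So $\phi$ is one-to-one
on $\D_3$, and $\phi(\D_3)\supset\cD_2$ by Rouch\'e's theorem. Also
$|\phi|\le1-2\epsilon/3$ on $\cD$ and $|\phi(0)|\le1/16$. Thus $\phi$ is admissible,
and our previous bounds hold conditionally on $\xi$, with constants independent of
$\xi$.

\begin{theorem}\label{thbgw}
Let $f$ be any nonrational function analytic in a neighborhood of $\cD$. Let
$\sigma_k=\sigma>0$ and $0<\epsilon<1/4$, and define $\widetilde f$ by Definition
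\ref{defpert} and (\ref{eqphi}). Then almost surely the following hold.

(a) For every $r<1$, the set of $n$ for which the approximant $[n/n]$ of
$\widetilde f$ has no pole in $\cD_r$ has upper density at least
$\prod_{k\ge1}(1-r^{2k})$.

(b) A subsequence of these approximants converges to $\widetilde f$ locally uniformly
in $\D$. Along it, $\limsup\max_{|z|\le r}|\widetilde f-[n/n]|^{1/n}\le r^2$ for
every $r<1$.
\end{theorem}

Fix $r<r'<1$. Choose a smooth function $\chi$ with values in $[0,1]$ and compact
support in $\D_{r'}$ that equals 1 on $\cD_r$. Choose a smooth function $\theta$ with
values in $[0,1]$ such that $\theta(0)=1$ and $\theta=0$ on $[1,\infty)$. Put
$$S_n=\sum_j\chi(z_j),\qquad G_n=\theta(S_n).$$
Then
\begin{equation}\label{eqG}
{\bf 1}\{N_n(r')=0\}\le G_n\le{\bf 1}\{[n/n]\hbox{ has no pole in }\cD_r\}.
\end{equation}
We show that the weak limits of $G_n$ do not depend on $t$. This lets us increase the
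variance of $t$ and apply Theorem \ref{thdom}.

\subsection{A displacement acts as a multiplier}

Fix $1<b_1<b_2<\min(2,1/r')$. Put $N=N_n(1/b_2)$ and
$$Y=\sum_{|z_j|<r'}\ \max_{|y|\le1/b_1}|\ell_j(y)| .$$
Theorem \ref{thcount} and H\"older's inequality give
\begin{equation}\label{eqY}
\E Y^{3/2}\le C,\qquad\E[(N+1)Y]\le C .
\end{equation}
In this subsection the constants may depend on all fixed choices, but not on $n$.

By Green's formula and (\ref{eqheine}),
$S_n=\frac1{2\pi}\int\log|D_n(t+[z])|\,\Delta\chi(z)$. So $S_n$ is a bounded
difference of subharmonic functions of any single coordinate $t_l$ or $\xi_l$, for
almost all values of the others. Thus $S_n$ and $G_n$ belong to the Sobolev space
$W^{1,1}_{\rm loc}$ in that coordinate, and we may integrate by parts. All
derivatives below are complex derivatives $\partial$.

There are two kinds of variations. A {\em multiplier} $\delta t=v\circ\phi$ changes
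$G_n$ at the rate
$$\mathcal A(v)=\theta'(S_n)\sum_j\partial\chi(z_j)\,\lambda_j(v),\qquad
|\mathcal A(v)|\le CY\max_{\cD_{b_1}}|v| ,$$
by Lemma \ref{levar}. A {\em displacement} $\delta\phi=s\circ\phi$ gives
$\delta L(g)=L(sg')$. Let $\mathcal B(s)$ be the corresponding rate, computed from
(\ref{eqvar}). It is linear in $s$. For $s$ analytic on $\cD_2$, write
$|s|_2=\max_{\cD_2}|s|$ and
$$\mathcal Ts(x)=\frac1n\sum_{|x_i|\le b_2}\frac{s(x)-s(x_i)}{x-x_i},$$
where $x_1,\dots,x_n$ are the zeros of $\pi_n$. Exactly $N$ of them are omitted from
this sum.

\begin{lemma}\label{ledisp}
We have $|\frac1{2n}\mathcal B(s)-\mathcal A(\mathcal Ts)|\le C|s|_2(N+1)Y/n$ and
$\frac1{2n}|\mathcal B(s)|\le C|s|_2Y$.
\end{lemma}

\begin{proof}
Let $|z_j|<r'$, $x_j=1/z_j$ and $g=\pi_n^2/(1-z_jx)$. Then
$$g'=g\cdot\Big(\sum_{i=1}^n\frac2{x-x_i}-\frac1{x-x_j}\Big).$$
If $|x_i|\le b_2$, then $x_i\ne x_j$, and $g/(x-x_i)$ is $\pi_n$ times a polynomial of
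degree $n-2$. So $L(g/(x-x_i))=0$. Therefore (\ref{eqvar}) gives
$$\delta z_j=2n\lambda_j(\mathcal Ts)
+\lambda_j\Big(\sum_{|x_i|>b_2}\frac{2s}{x-x_i}-\frac s{x-x_j}\Big).$$
On $\cD_{b_1}$ the last argument is analytic and bounded by $C(N+1)|s|_2$, and
$|\mathcal Ts|\le C|s|_2$. Apply (\ref{eqlam}) and recall that $N\le n$.
\end{proof}

The operator $\mathcal T$ is triangular in the monomial basis, so we can invert it
on polynomials. We need its entries to vary slowly. For $k\ge1$ fix a smooth
compactly supported function $\psi_k$ that equals $x^k$ on $\cD_{b_2}$. Put $m_0=1$
and $m_k=\frac1n\sum_{i=1}^n\psi_k(x_i)$. Then $m_k$ is bounded, and
\begin{equation}\label{eqT}
\mathcal Tx^k=\sum_{i<k}m_ix^{k-1-i}+O(N/n)\qquad\hbox{on }\cD_{b_1}.
\end{equation}

\begin{lemma}\label{leslow}
For fixed $k$ and $l$ we have $\E|\partial m_k/\partial\xi_l|\le C\sqrt n$.
\end{lemma}

\begin{proof}
Fix all coordinates except $\xi_l$. The function
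$P(x,\xi_l)=D_n\pi_n(x)=\det(xL(y^{i+j})-L(y^{i+j+1}))_{i,j<n}$ is a polynomial of
degree at most $n^2$ in $\xi_l$. For all but finitely many $\xi_l\in\C$,
$$m_k=\frac1{2\pi n}\int\log|P(x,\xi_l)|\,\Delta\psi_k(x),\qquad
|m_k|\le\max|\psi_k| .$$
So the Laplacian of $m_k$ in $\xi_l$ is a measure of total variation at most $Cn$.

Convolve $m_k$ with a smooth radial probability density at scale $\delta$. The result
has gradient at most $C/\delta$. Its difference from $m_k$ is the convolution of
$\Delta m_k$ with the fundamental solution minus its mollification. That kernel is
supported in a disc of radius $\delta$, and its gradient has $L^1$ norm $C\delta$.
Hence $\int_\D|\nabla m_k|\le C(1/\delta+\delta n)$. Take $\delta=n^{-1/2}$.
\end{proof}

\begin{theorem}\label{thweak}
For every $l$, the random variables $\partial G_n/\partial t_l$ tend to zero weakly
in $L^{3/2}$ as $n\to\infty$.
\end{theorem}

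\begin{proof}
We first prove this for $\mathcal A(x^d)$, with $d\ge0$ fixed. By (\ref{eqY}) these
variables are bounded in $L^{3/2}$. So it suffices to test them against functions
$Z=Z_1Z_2$, where $Z_1$ is a smooth function of finitely many $\xi_k\in\cD$ and $Z_2$
is a bounded function of $t$.

Since $m_0=1$, the triangular system
$\sum_{k=1}^{d+1}c_k\sum_{i<k}m_ix^{k-1-i}=x^d$ has a solution $(c_k)$ that is
polynomial in $m_1,\dots,m_d$, and hence bounded. Put $s=\sum c_kx^k$. By
(\ref{eqT}), Lemma \ref{ledisp} and (\ref{eqY}),
$$\E\big|\mathcal A(x^d)-\tfrac1{2n}\mathcal B(s)\big|\le C/n .$$

Expand $s\circ\phi=\sum_l\Theta_l\zeta^l$. Each $\Theta_l$ is a fixed polynomial in
$m_1,\dots,m_d$ and $\xi_0,\dots,\xi_l$. The function $s\circ\phi$ is bounded on
$\D_{7/2}$ by a nonrandom constant. Put $s_l=(\phi^{-1})^l$, so that $|s_l|_2\le3^l$.
Cauchy's estimate gives $|s-\sum_{l\le M}\Theta_ls_l|_2\le C(6/7)^M$. The
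displacement $s_l$ is $\delta\phi=\zeta^l$, and so
$\mathcal B(s_l)=4^{l+1}\epsilon^{-1}\partial G_n/\partial\xi_l$. By Lemma
\ref{ledisp},
$$|\E[Z\mathcal A(x^d)]|\le\frac Cn+C\Big(\frac67\Big)^M
+\frac1{2n}\sum_{l\le M}\frac{4^{l+1}}\epsilon
\Big|\E\Big[Z\Theta_l\frac{\partial G_n}{\partial\xi_l}\Big]\Big| ,$$
with $C$ independent of $M$. In the last expectation integrate by parts over
$\xi_l\in\D$. The boundary term is bounded, because $Z\Theta_lG_n$ is bounded. The
other term is $O(\sqrt n)$ by Lemma \ref{leslow}. Let $n\to\infty$ and then
$M\to\infty$. Thus $\mathcal A(x^d)\to0$ weakly.

Finally
$\partial G_n/\partial t_l=\mathcal A(s_l)=\sum_dc_{ld}\mathcal A(x^d)$, where the
Taylor coefficients $c_{ld}$ of $s_l$ depend only on $\xi$. We have
$|c_{ld}|\le3^l2^{-d}$ and $|\mathcal A(x^d)|\le Cb_1^dY$. Since $b_1<2$, the series
converges in $L^{3/2}$ uniformly in $n$. Each term tends weakly to zero, and so does
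the sum.
\end{proof}

\subsection{Proof of Theorem \ref{thbgw}}

Let $G$ be a weak-$*$ limit in $L^\infty$ of a subsequence of $G_n$. Test Theorem
\ref{thweak} against functions that are smooth and compactly supported in $t_l$, and
integrate by parts. This shows that $\partial G/\partial t_l=0$ in the sense of
distributions. As $G$ is real, it does not depend on $t_l$. This holds for all $l$.
By Kolmogorov's zero--one law, applied conditionally on $\xi$, the limit $G$ is a
function of $\xi$ alone.

Let $\E^{(K)}$ denote expectation after we replace $\sigma_0,\dots,\sigma_K$ by an
integer $K\ge\sigma$. The new law is absolutely continuous with respect to the old
one. So for every bounded function $Z\ge0$ of $\xi$, along the subsequence,
$$\E^{(K)}[ZG_n]\to\E^{(K)}[ZG]=\E[ZG].$$
Fix $\rho'<1$. For $|z|\le\rho'$ the functions $[z]$ are analytic and bounded on the
disc of radius $1+2\epsilon/3$, uniformly in $z$ and $\xi$. Hence under the new law
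$\eta(\rho')\to0$ as $K\to\infty$, uniformly in $\xi$. Put
$\Pi=\prod_{k\ge1}(1-r'^{2k})=\PP\{X_{r'}=0\}$. Given $\delta>0$, Theorem \ref{thdom}
and (\ref{eqG}) show that
$$\E^{(K)}[G_n\mid\xi]\ge\Pi-\delta\qquad\hbox{for all }n,$$
if $K$ is large. Therefore $G\ge\Pi$ almost surely.

This holds for every weak-$*$ limit. So $\liminf_n\E[{\bf 1}_BG_n]\ge\Pi\,\PP(B)$ for
every event $B$. By Fatou's lemma for bounded functions,
$$\E\Big[{\bf 1}_B\limsup_{M\to\infty}\frac1M\sum_{n\le M}G_n\Big]\ge\Pi\,\PP(B).$$
Since $B$ is arbitrary, the upper limit is at least $\Pi$ almost surely. Apply
(\ref{eqG}) for all rational $r<r'<1$. The infinite product is continuous in the
radius, so part (a) follows for every $r$.

By part (a) there are indices $n_2<n_3<\cdots$ such that $[n_k/n_k]$ has no pole in
$\cD_{1-1/k}$. Apply Theorem \ref{thconv} conditionally on $\xi$. For fixed
$r<\rho<1$ and large $k$, the product in (\ref{eqrate}) is empty. This proves part
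(b). \qed

\appendix
\section{Degenerate cases have probability zero}\label{sapp}

We prove Lemma \ref{lereg}. Each $D_m(t)$ is a continuous function on the space of
functions $t$ analytic in $\D$, and it is entire on finite-dimensional affine
subspaces.

Suppose that $D_m(t)\ne0$ for some $t$ and some $m\le n$, while $D_{m+1}$ vanishes
identically. Apply (\ref{eqheine}) to $D_{m+1}(t-[z])$. It shows that $L^t$ vanishes
on all polynomial multiples of $\pi_m$. By Runge's theorem the polynomials in $\phi$
are dense among the functions analytic in $\D$. So $L_0$ vanishes on all analytic
multiples of $\pi_m\circ\phi$. This function has at most $m$ zeros in $\D$, and so the
input has rank at most $m$, a contradiction. By induction, none of
$D_1,\dots,D_{n+1}$ vanishes identically.

Fix $m\le n+1$. Polynomials are dense. So for every $t$ there is a $K$ such that $D_m$
is not identically zero as a function of $t_0,\dots,t_K$, with the other coordinates
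fixed. For each $K$ this condition depends only on those other coordinates. Fubini's
theorem now shows that $D_m(t)\ne0$ almost surely.

Let $D_1\cdots D_{n+1}\ne0$ at $t$. By (\ref{eqrec}), $q_n$ and $q_{n+1}$ are
coprime, and $u(z)=q_{n+1}(z)/(zq_n(z))$ is a nonconstant rational function. By
(\ref{eqheine}) and (\ref{eqchr}), for all but finitely many $w$ the zeros of
$q_n(\cdot\,;t+[w])$ are the solutions $z\ne w$ of $u(z)=u(w)$. They are simple unless
$u(w)$ is a critical value of $u$. Hence almost surely $t+[w]$ is regular for almost
all $w$. By Fubini's theorem there is a fixed $w$ for which $t+[w]$ is regular almost
surely. By (\ref{eqcm}), so is $t$. \qed

\begin{thebibliography}{HKPV06}

\bibitem[AY15]{AY15} A. I. Aptekarev, M. L. Yattselev, Pad\'e Approximants for
Functions with Branch Points: Strong Asymptotics of Nuttall--Stahl Polynomials,
{\em Acta Math.}, {\bf 215}, 217--280, 2015.

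\bibitem[B01]{B01} B. Beckermann, Complex Jacobi Matrices,
{\em J. Comput. Appl. Math.}, {\bf 127}, 17--65, 2001.

\bibitem[B02]{B02} V. I. Buslaev, On the Baker--Gammel--Wills Conjecture in the Theory
of Pad\'e Approximants, {\em Sb. Math.}, {\bf 193}, 811--823, 2002.

\bibitem[BGW61]{BGW61} G. A. Baker, J. L. Gammel, J. G. Wills, An Investigation of the
Applicability of the Pad\'e Approximant Method, {\em J. Math. Anal. Appl.}, {\bf 2},
405--418, 1961.

\bibitem[BP09]{BP09} D. Bessis, L. Perotti, Universal Analytic Properties of Noise:
Introducing the J-Matrix Formalism, {\em J. Phys. A}, {\bf 42}, 365202, 2009.

\bibitem[DV24]{DV24} S. Dostoglou, P. Valettas, On the Clustering of Pad\'e Zeros and
Poles of Random Power Series, arXiv:2401.11532, 2024.

\bibitem[G82]{G82} A. A. Gonchar, On Uniform Convergence of Diagonal Pad\'e
Approximants, {\em Mat. Sb.} (in Russian), {\bf 118}, 535--556, 1982.

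\bibitem[HKPV06]{HKPV06} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag,
Determinantal Processes and Independence, {\em Probab. Surveys}, {\bf 3}, 206--229,
2006.

\bibitem[J88]{J88} K. Johansson, On Szeg\H o's Asymptotic Formula for Toeplitz
Determinants and Generalizations, {\em Bull. Sci. Math.}, {\bf 112}, 257--304, 1988.

\bibitem[L83]{L83} D. S. Lubinsky, Divergence of Complex Rational Approximations,
{\em Pacific J. Math.}, {\bf 108}, 141--153, 1983.

\bibitem[L03]{L03} D. S. Lubinsky, Rogers--Ramanujan and the Baker--Gammel--Wills
(Pad\'e) Conjecture, {\em Ann. of Math.}, {\bf 157}, 847--889, 2003.

\bibitem[M75]{M75} J. Moser, Finitely Many Mass Points on the Line under the Influence
of an Exponential Potential: An Integrable System, {\em Lecture Notes in Physics},
{\bf 38}, 467--497, Springer, Berlin, 1975.

\bibitem[N70]{N70} J. Nuttall, The Convergence of Pad\'e Approximants of Meromorphic
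Functions, {\em J. Math. Anal. Appl.}, {\bf 31}, 147--153, 1970.

\bibitem[P73]{P73} Ch. Pommerenke, Pad\'e Approximants and Convergence in Capacity,
{\em J. Math. Anal. Appl.}, {\bf 41}, 775--780, 1973.

\bibitem[PQ13]{PQ13} V. Y. Pan, G. Qian, Estimating the Norms of Random Circulant and
Toeplitz Matrices and Their Inverses, arXiv:1311.3730, 2013.

\bibitem[PV05]{PV05} Y. Peres, B. Vir\'ag, Zeros of the i.i.d.\ Gaussian Power Series:
A Conformally Invariant Determinantal Process, {\em Acta Math.}, {\bf 194}, 1--35,
2005.

\bibitem[R80]{R80} E. A. Rakhmanov, On the Convergence of Pad\'e Approximants in
Classes of Holomorphic Functions, {\em Mat. Sb.} (in Russian), {\bf 112}, 162--169,
1980.

\bibitem[S96]{S96} H. Stahl, Diagonal Pad\'e Approximants to Hyperelliptic Functions,
{\em Ann. Fac. Sci. Toulouse Math.}, special issue, 121--193, 1996.

\bibitem[S97]{S97} H. Stahl, The Convergence of Pad\'e Approximants to Functions with
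Branch Points, {\em J. Approx. Theory}, {\bf 91}, 139--204, 1997.

\bibitem[S00]{S00} S. P. Suetin, Uniform Convergence of Pad\'e Diagonal Approximants
for Hyperelliptic Functions, {\em Sb. Math.}, {\bf 191}, 1339--1373, 2000.

\bibitem[SST06]{SST06} A. Sankar, D. Spielman, S.-H. Teng, Smoothed Analysis of the
Condition Numbers and Growth Factors of Matrices, {\em SIAM J. Matrix Anal. Appl.},
{\bf 28}, 446--476, 2006.

\bibitem[Sz75]{Sz75} G. Szeg\H o, {\em Orthogonal Polynomials}, fourth edition,
American Mathematical Society, Providence, 1975.

\end{thebibliography}
\end{document}
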